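# LIMITS OF PRIVATE MEDIAN REGRESSION: LOWER BOUNDS AND OPTIMAL NOISE UNDER GAUSSIAN DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private median regression has been built from Gaussian noise calibrated to $l_1$ sensitivity under $\mu$-Gaussian differential privacy (GDP). We ask how much better any algorithm can do. For $\mu\le 5/3$ and every dimension, we find the exact minimum variance of additive noise for $l_1$-sensitive queries. The optimal noise is a softly rounded Gaussian. In the same range, it gives the exact large-sample minimax squared coefficient error, over all GDP algorithms, of ridge median regression with $l_1$-bounded covariates and no intercept. Gaussian noise is never exactly optimal, yet at $\mu=1$ it is within a relative $6\times10^{-16}$ of the optimum. For fixed dimension $d\ge2$ and $\mu\to\infty$ the gap becomes exponential: the minimum variance is asymptotic to $c_d\,\mu^{-2/(d+2)}e^{-d\mu^2/(d+2)^2}$ with an explicit $c_d$, and median regression has the same order in $\mu$.

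***Index Terms*—** Gaussian Differential Privacy, Median Regression, Minimax Lower Bounds, Optimal Noise

## 1. INTRODUCTION

Recorded signals often contain both outliers and personal information, so a fitted model should be both robust and private. Chen, Cao, Tang and Miao [1] approach this by minimizing

$$L(\beta_0,\beta)=\frac1n\sum_{i=1}^n|y_i-\beta_0-x_i^{\mathrm T}\beta|+\frac\lambda2\|\beta\|_2^2,\qquad \|x_i\|_1\le1,\quad |y_i|\le B, \tag{1}$$

under $\mu$-GDP [2]. Their basic tool is Gaussian noise scaled to $l_1$ sensitivity, and their accuracy statements concern the distance to the non-private coefficients. They give no lower bound. This raises two questions: what is the best noise for $l_1$ sensitivity under GDP, and can an algorithm that does more than add noise be more accurate?

Under pure differential privacy, the staircase mechanism is the optimal scalar noise [3], and it has a multivariate version [4]. Under GDP, the closest work is the theory of canonical noise distributions, which use the full privacy budget at a unit shift [5]. Awan and Ramasethu [6] show that these are maximally concentrated at half-integer radii, and that their rounded versions are optimal among integer-valued noises. There are infinitely many canonical distributions, so this does not identify the minimum variance. Laplace noise is known to beat Gaussian noise for large $\mu$ [7]. Recent results on Gaussian optimality and its failure [8, 9] concern $(\varepsilon,\delta)$-privacy.

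For private regression and convex optimization, optimal rates are known up to constant or logarithmic factors [10, 11, 12]. At a fixed privacy level, the Hammersley–Chapman–Robbins inequality [13] shows that scalar noise for unit sensitivity needs variance at least $1/(e^{\mu^2}-1)$. At $\mu=1$ this is $0.58$, against $1$ for the Gaussian.

We close this gap exactly for $\mu\le5/3$ in every dimension, and asymptotically as $\mu\to\infty$ in every fixed dimension $d\ge2$. To our knowledge neither optimum was known. We then transfer the bounds to arbitrary algorithms for (1).

Several ingredients are classical. Our soft rounding map is the flat-prior Bayes estimator in Hammersley's problem of an integer normal mean [13], and the resulting noise is canonical in the sense of [5]. The quantile comparison in our first lower bound is in the spirit of Lehmann [14] and of [6]. The sensitivity argument refines that of [15], and the plateau in our second noise comes from the staircase mechanism [3, 4].

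## 2. BACKGROUND AND DEFINITIONS

Datasets are neighboring if they differ by the replacement of one record. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\mathbb B$ for the unit $l_1$ ball of $\mathbb R^d$.

**Definition 2.1.** *For random vectors $X,Y$, let $D(X,Y)$ be the least $m\ge0$ such that*
$$\Pr(Y\in A)\le\Phi\big(\Phi^{-1}(\Pr(X\in A))+m\big)\quad\text{for all Borel }A.$$
*An algorithm $\mathcal A$ is $\mu$-GDP if $D(\mathcal A(S),\mathcal A(S'))\le\mu$ for all neighboring $S,S'$.*

This is equivalent to the trade-off definition in [2]. We use the following facts from that paper.

**Lemma 2.1 ([2]).** *$D$ is symmetric, satisfies the triangle inequality, and does not increase under post-processing. For vectors with independent coordinates, $D(X,Y)^2\le\sum_jD(X_j,Y_j)^2$. The Kullback–Leibler divergence is at most $D^2/2$. If $W\sim N(0,\mu^{-2})$, then $D(W,W+t)=\mu|t|$.*

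**Definition 2.2.** *A noise vector $U\in\mathbb R^d$ is admissible if $D(U,U+v)\le\mu$ for all $v\in\mathbb B$. Let $N_d(\mu)$ be the infimum of $\mathbb E\|U\|_2^2$ over admissible $U$.*

Admissible noise makes every query of $l_1$ sensitivity one $\mu$-GDP. The Gaussian mechanism gives $N_d(\mu)\le d/\mu^2$.

**Definition 2.3.** *Let $\lambda>0$, and let $\beta^*(S)$ be the unique slope vector minimizing (1), either without intercept ($\beta_0=0$) or with a free intercept. For $p=1,2$, let*
$$R_p=\inf_{\mathcal A\ \mu\text{-GDP}}\ \sup_S\ \mathbb E\|\mathcal A(S)-\beta^*(S)\|_p^p,\qquad\text{and put}\quad \Delta=\frac{2}{n\lambda}.$$

Throughout, $\sigma=1/\mu$, and $W\sim N(0,\sigma^2)$ has density $\varphi_\sigma$.

**Definition 2.4 (soft rounding).** *Let*
$$\theta(w)=\sum_{k\in\mathbb Z}\varphi_\sigma(w-k),\qquad \psi(w)=\frac{\sum_{k}k\,\varphi_\sigma(w-k)}{\theta(w)}=w+\sigma^2\frac{\theta'(w)}{\theta(w)}.$$

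We have $\psi(w+1)=\psi(w)+1$. The map $\psi$ is increasing, because $\sigma^2\psi'(w)$ is the variance of $k$ under the weights $\varphi_\sigma(w-k)/\theta(w)$. Moreover, $\psi(W)=W-\mathbb E[W\mid W\bmod 1]$. The two constants in our bounds are

$$V_2(\mu)=\mathbb E\psi(W)^2=\sigma^2-\sigma^4\int_0^1\frac{\theta'^2}{\theta}<\sigma^2,\qquad V_1(\mu)=\mathbb E|\mathrm{round}(W)|. \tag{2}$$

## 3. LOWER BOUNDS AND ALGORITHMS

We first state a lower bound valid for every $\mu$, and then give two algorithms, DP-Round and DP-Spike. All proofs are in the Appendix.

### 3.1. A lower bound for all algorithms

**Theorem 3.1.** *Let $\mu>0$ and $d\ge1$.*

*(a) Every admissible $U$ has $\mathbb E\|U\|_2^2\ge dV_2(\mu)$. Equality requires each coordinate to have the law of $\psi(W)$.*

*(b) Suppose $K=2\lfloor\frac12\min(n/d,\,n\lambda B)\rfloor$ is positive. With or without intercept,*
$$R_p\ \ge\ d\,\Delta^p\Big(V_p(\mu)-\frac{C_\mu}{K}\Big),\qquad p=1,2,$$
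*where $C_\mu$ depends only on $\mu$.*

Part (b) does not assume that the algorithm is additive or unbiased.

### 3.2. Algorithm 1: DP-Round

For an integer $t$, the variable $\psi(W)+t=\psi(W+t)$ is a post-processing of the Gaussian mechanism. This identity fails for fractional shifts, and one record can move all regression coefficients by fractional amounts. The $l_1$ bound on the covariates resolves the difficulty. Without intercept, it confines the change in $\beta^*/\Delta$ to the set

$$\mathcal K=\{v:\|v\|_2^2\le\|v\|_\infty\}\ \supseteq\ \mathbb B .$$

This set touches the Euclidean unit sphere only at integer points. Fractional shifts therefore leave some privacy budget unused, and we show that it pays for the rounding.

> **Algorithm 1: DP-Round** (no intercept)
>
> **Input:** dataset $S$, privacy parameter $\mu$, penalty $\lambda$.
> 1. Compute the exact minimizer $\beta^*(S)$.
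> 2. Draw independent $W_1,\dots,W_d\sim N(0,\mu^{-2})$.
>
> **Return** $\beta^*(S)+\Delta\,(\psi(W_1),\dots,\psi(W_d))$.

**Theorem 3.2.** *Let $0<\mu\le5/3$ and $d\ge1$. Then*
$$N_d(\mu)=dV_2(\mu),$$
*and DP-Round is $\mu$-GDP. Consequently, without intercept and with $K$ as in Theorem 3.1,*
$$d\Delta^2\Big(V_2(\mu)-\frac{C_\mu}{K}\Big)\ \le\ R_2\ \le\ d\Delta^2V_2(\mu).$$
*Furthermore, $\sup_d N_d(\mu)/d<\mu^{-2}$ for every $\mu>0$.*

For fixed $\mu\le5/3$, it follows that $R_2\sim4dV_2(\mu)/(n\lambda)^2$ whenever $n/d\to\infty$ and $n\lambda B\to\infty$. The dimension may grow with $n$.

**Corollary 3.3.** *Let $\mu\le5/3$ and $n\ge2$, and let the intercept be free. Then $R_2\le4d\Delta^2V_2(\mu)$. For $d=1$ and fixed $\mu$, this bound is asymptotically exact as $n\to\infty$ and $n\lambda B\to\infty$.*

### 3.3. Algorithm 2: DP-Spike

For large $\mu$, we place a narrow spike on a low plateau that covers $\mathbb B$. The spike is as concentrated as GDP permits when it is compared with the plateau of a neighboring output. Let $\omega_d$ be the volume of the Euclidean unit ball, and put

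$$\Gamma(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu),\qquad \alpha_0=\Phi(-\mu/2).$$

> **Algorithm 2: DP-Spike**
>
> **Input:** a value $f(S)\in\mathbb R^d$ of $l_1$ sensitivity $\Delta_f$, privacy parameter $\mu$, margin $\delta\in(0,1]$, small height $h>0$.
> 1. Set $g_1(x)=h\exp\big(-(\|x\|_1-1-\delta)_+/\delta\big)$.
> 2. Set $r_0=\delta/\sqrt d$ and $g_0(x)=h\,\Gamma'(h\omega_d\|x\|_2^d)\,\mathbf 1\{\|x\|_2\le r_0\}$.
> 3. Draw $U$ from the density $g_1+cg_0$, where $c$ makes the total mass one.
>
> **Return** $f(S)+\Delta_fU$.

Define
$$\rho_1(\mu)=\mu^{-1}e^{-\mu^2/8},\qquad \rho_d(\mu)=\mu^{-2/(d+2)}\exp\Big(-\frac{d\mu^2}{(d+2)^2}\Big)\quad(d\ge2).$$

**Theorem 3.4.** *Fix $d$ and let $\mu\to\infty$.*

*(a) For $d\ge2$, we have $N_d(\mu)\sim c_d\,\rho_d(\mu)$, where*
$$c_d=\Big(1+\frac d2\Big)\left[\frac{2^{d+1}}{\sqrt{2\pi}\,(d+1)!\,\omega_d}\right]^{\frac2{d+2}}\left[\frac{2b_d}{\sqrt{d(d+2)}}\right]^{\frac d{d+2}},$$
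*with $b_2=\frac12$ and $b_d=1$ for $d\ge3$. For $d=1$, we have $N_1(\mu)\asymp\rho_1(\mu)$. DP-Spike, with suitable $h$ and $\delta$, is $\mu$-GDP and attains these asymptotics.*

*(b) If $n\ge2$ and $n\lambda B\ge1$, then $R_2\asymp\Delta^2\rho_d(\mu)$, with or without intercept. The implied constants and the threshold on $\mu$ depend only on $d$.*

By the projection property of conditional expectation, $V_2(\mu)\le\mathbb E\,\mathrm{round}(W)^2=O(\rho_1(\mu))$. Hence, for $d\ge2$, the identity in Theorem 3.2 cannot hold for all $\mu$. For completeness, a standard argument gives the order of $N_d$ when the dimension is large relative to $\mu$.

**Proposition 3.5.** *If $1\le\mu^2\le d$, then $d/(47\mu^4)\le N_d(\mu)\le128\,d/\mu^4$.*

## 4. NUMERICAL RESULTS

The numbers here are evaluations of (2), with no simulation. Put $q=e^{-2\pi^2/\mu^2}$. Poisson summation and the Jacobi triple product give

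$$\theta(w)=1+2\sum_{k\ge1}q^{k^2}\cos2\pi kw,\qquad \frac{\theta'}{\theta}(w)=4\pi\sum_{k\ge1}\frac{(-1)^kq^k}{1-q^{2k}}\sin2\pi kw. \tag{3}$$

By Parseval's identity, the fraction of the Gaussian variance that can be saved is at most
$$1-\mu^2V_2(\mu)=\frac{8\pi^2}{\mu^2}\sum_{k\ge1}\frac{(-1)^{k-1}k\,q^{k(k+1)}}{1-q^{2k}}.$$

**Table 1.** Upper bound on the fraction of variance saved.

| $\mu$ | 1 | 5/3 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $1-\mu^2V_2(\mu)$ | $5.7\times10^{-16}$ | $1.9\times10^{-5}$ | $1.0\times10^{-3}$ | $0.11$ | $0.45$ |

The first two entries are attained, by Theorem 3.2. For integer-valued queries of $l_1$ sensitivity one, soft rounding is the optimal additive noise for every $\mu$, so all entries are attained. Indeed, only the shifts $\pm e_j$ occur there, and the proof of Theorem 3.1(a) uses no others.

**The setting of [1].** That paper uses $\mu=1$ as its default and states its bounds in $l_1$ error. Theorem 3.1 gives $R_1\ge(0.763-o(1))\,d\Delta$ as $K\to\infty$. Without intercept, Gaussian output noise of standard deviation $\Delta$ is private and achieves $0.798\,d\Delta$.

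With an intercept, Corollary 3.3 needs a standard deviation just below $2\Delta$ per slope. For comparison, DP-Smooth of [1] has slope noise of standard deviation $2\Delta$ on data with zero covariates. DP-ItSq, with the parameters of [1], uses more than $360\Delta$.

## 5. CONCLUSION

For $\mu\le5/3$, softly rounded Gaussian noise has the least variance for $l_1$-sensitive queries. It is also asymptotically minimax in squared coefficient error for ridge median regression without intercept. Its gain over Gaussian noise is tiny in this range, so the practical message is that no algorithm improves appreciably on well-calibrated output perturbation in the worst case. For large $\mu$ and fixed dimension, the possible gain is exponential. We have not determined $N_d(\mu)$ exactly at finite $\mu>5/3$, the exact constant for $l_1$ error, or the exact constant with a free intercept and $d\ge2$.

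## 7. APPENDIX

### 7.1. Details of the lower bound

**Lemma 7.1.** *For $p\in\{1,2\}$ and $K\ge1$, there are probability weights $\pi_0,\dots,\pi_K$, depending only on $p,K,\mu$, with the following property. If real random variables $Y_0,\dots,Y_K$ satisfy $D(Y_k,Y_{k+1})\le\mu$ for all $k<K$, then*
$$\sum_k\pi_k\,\mathbb E|Y_k-k|^p\ge V_p(\mu)-C_\mu/K.$$

*Proof.* We may assume that every $a_k=\mathbb E|Y_k-k|^p$ is finite. Let $Q_k(w)$ be the lower $\Phi(\mu w)$-quantile of $Y_k$, so that $Q_k(W)$ has the law of $Y_k$.

For $y=Q_k(w+1)$ we have $\Pr(Y_k\le y)\ge\Phi(\mu w+\mu)$. Privacy gives $\Pr(Y_{k+1}\le y)\ge\Phi(\mu w)$, that is, $Q_{k+1}(w)\le Q_k(w+1)$. With $f_k=Q_k-k$, this reads
$$f_k(w+1)-f_{k+1}(w)\ge1. \tag{4}$$

We integrate (4) against a nonnegative kernel. Let $s$ be a function that is nondecreasing along each coset $w+\mathbb Z$ and satisfies $\sum_{j\in\mathbb Z}(s\varphi_\sigma)(w+j)=0$. Then
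$$\kappa(w):=\sum_{j\ge1}(s\varphi_\sigma)(w+j)=-\sum_{j\le0}(s\varphi_\sigma)(w+j)$$
is nonnegative, and $\kappa(w-1)-\kappa(w)=s(w)\varphi_\sigma(w)$.

To bound $\kappa$, use the first series for $w\ge0$ and the second for $w<0$. If $|s(w)|\le|w|+1$, then $\kappa(w)$ and $\kappa(w-1)$ are at most $C(1+|w|)\varphi_\sigma(w)$. If $|s|\le1$, they are at most $C\varphi_\sigma(w)$. Here $C$ depends only on $\mu$. In both cases,
$$\int\kappa=\int w\,[\kappa(w-1)-\kappa(w)]\,dw=\mathbb E[Ws(W)].$$
Multiplying (4) by $\kappa$, integrating and summing over $k$ gives
$$K\,\mathbb E[Ws(W)]\le\int f_0(w)\kappa(w-1)\,dw+\sum_{k=1}^{K-1}\mathbb E[f_k(W)s(W)]-\int f_K\kappa. \tag{5}$$
Note that $s(W)$ is orthogonal to every bounded $1$-periodic function of $W$.

*The case $p=2$.* Take $s=\psi$. Since $w-\psi(w)$ is periodic, $\mathbb E[W\psi(W)]=V_2$. Put $J=\int[\kappa(w)^2+\kappa(w-1)^2]/\varphi_\sigma(w)\,dw$, which is finite. Cauchy–Schwarz in (5) gives
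$$K^2V_2^2\le\big((K-1)V_2+J\big)\sum_ka_k.$$
Hence
$$\frac1{K+1}\sum_ka_k\ge\frac{K^2V_2^2}{K^2V_2+2KJ}\ge V_2-\frac{2J}K.$$

*The case $p=1$.* Take $s(w)=\mathrm{sign}(w)$ for $|w|>\frac12$. For $|w|\le\frac12$, define $s$ by
$$s(w)\varphi_\sigma(w)=\sum_{j\ge1}[\varphi_\sigma(j-w)-\varphi_\sigma(j+w)],$$
which makes the coset sums zero. For $0\le w\le\frac12$, this is an alternating series with nonincreasing terms, so its value lies in $[0,\varphi_\sigma(1-w)]$. Since $\varphi_\sigma(1-w)\le\varphi_\sigma(w)$ and $s$ is odd, we have $|s|\le1$. Thus $s$ is nondecreasing along cosets.

Orthogonality gives $\mathbb E[Ws(W)]=\mathbb E[\mathrm{round}(W)s(W)]=V_1$. Now (5) yields
$$KV_1\le Ca_0+a_1+\dots+a_{K-1}+Ca_K.$$
Dividing by the total weight $K-1+2C$ finishes the proof. □

We identify regression minimizers by the subgradient condition. A point with residuals $r_i$ minimizes (1) if there are $s_i\in[-1,1]$ with
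$$s_ir_i=|r_i|,\qquad n\lambda\beta=\sum_is_ix_i,\qquad \sum_is_i=0. \tag{6}$$
The last condition is needed only when the intercept is free.

**Proof of Theorem 3.1**

(a) Apply Lemma 7.1 to $Y_k=U_j+k$ and let $K\to\infty$. This gives $\mathbb EU_j^2\ge V_2$. In this application all $f_k$ equal one function $f$. If $\mathbb EU_j^2=V_2$, then (5) with $K=1$ gives $V_2\le\mathbb E[f(W)\psi(W)]$. Equality then holds in Cauchy–Schwarz, which forces $f=\psi$ almost everywhere.

(b) For $k\in\{0,\dots,K\}^d$, build a dataset $S_k$ from $d$ blocks of $K$ records, padded with records $(0,0)$. The $i$-th record of block $j$ is $((-1)^iz,\,(-1)^iB)$, where $z=e_j$ if $i\le k_j$ and $z=-e_j$ otherwise. Changing one $k_j$ by one replaces one record.

Take $s_i=(-1)^i$ in the blocks and $s_i=0$ on the padding. Since $K$ is even and $K\le n\lambda B$, condition (6) holds at $\beta_0=0$ and
$$\beta^*_j(S_k)=\Delta\,(k_j-K/2).$$

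Draw the $k_j$ independently from the weights $\pi$. For each $j$, condition on the other coordinates of $k$ and apply Lemma 7.1 to $\mathcal A(S_k)_j/\Delta+K/2$. Summing over $j$ bounds the average risk from below, and hence also the maximum risk. □

### 7.2. Details of DP-Round

The first lemma bounds the privacy cost of a small deformation of a Gaussian variable.

**Lemma 7.2.** *Let $\eta\in C^1(\mathbb R)$ satisfy $|\eta|\le a$ and $e^{-b}\le1+\eta'\le e^b$. Then*
$$D(W,W+\eta(W))\le2\mu a+\sqrt{\pi/2}\,(e^b-1).$$

*Proof.* The maps $T_s(w)=w+s\eta(w)$, $0\le s\le1$, are increasing diffeomorphisms. It suffices to consider a Borel set $A$ that is neither null nor conull. Let
$$P(s)=\Pr(W\in T_sA)=\int_A\varphi_\sigma(T_sw)\,T_s'(w)\,dw.$$
Differentiating and changing variables gives $P'(s)=\mathbb E[G_s(W);\,W\in T_sA]$, where
$$G_s(T_sw)=\frac{\eta'(w)}{1+s\eta'(w)}-\mu^2\,T_s(w)\,\eta(w).$$
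Thus $|G_s(y)|\le e^b-1+\mu^2a|y|$.

Replacing $A$ by its complement changes only the sign of $P'$. We may therefore bound $|P'|$ by integrating $|G_s|$ over an event $E$ of probability $m=\min(P,1-P)$.

Let $\iota(m)=\varphi(\Phi^{-1}(m))$. This function is concave and symmetric about $\frac12$, with $\iota(0)=0$ and $\iota(\frac12)=1/\sqrt{2\pi}$. Hence $m\le\sqrt{\pi/2}\,\iota(m)$. Also $\mathbb E[\mu|W|;E]\le2\iota(m/2)\le2\iota(m)$, since the expectation is largest when $E$ consists of the two tails. Therefore
$$\Big|\frac{d}{ds}\Phi^{-1}(P(s))\Big|=\frac{|P'(s)|}{\iota(m)}\le2\mu a+\sqrt{\pi/2}\,(e^b-1).$$
Integrate over $s$. Since $P(0)=\Pr(T_1W\in T_1A)$ and $P(1)=\Pr(W\in T_1A)$, the claim follows. □

**Lemma 7.3.** *Let $\chi\in C^2(\mathbb R)$ satisfy*
$$\chi(w+1)=\chi(w)+1,\qquad|\chi'-1|\le\tfrac1{40},\qquad|\chi''|\le\tfrac1{10}\min(\mu,\tfrac53).$$
*If $U$ has independent coordinates distributed as $\chi(W)$, then $D(U,U+v)\le\mu$ for all $v\in\mathcal K$.*

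*Proof.* Consider first a scalar shift $t$. Let $\zeta=\chi^{-1}$ and
$$\eta(w)=\zeta(\chi(w)+t)-w-t.$$
Since $\zeta(u+1)=\zeta(u)+1$, the function $\eta$ is unchanged when $t$ is replaced by $t_0=t-\mathrm{round}(t)$. With $u=\chi(w)$,
$$\eta(w)=\int_0^{t_0}(\zeta'(u+s)-1)\,ds,\qquad\log(1+\eta'(w))=\log\zeta'(u+t_0)-\log\zeta'(u).$$
The hypotheses give $|\zeta'-1|\le\frac1{39}$ and $|(\log\zeta')'|\le\sup|\chi''|/\chi'^2\le0.106\min(\mu,\frac53)$.

Lemma 7.2 thus applies with $a=|t_0|/39$ and $b=0.106\min(\mu,\frac53)|t_0|$. Here $b<0.09$, so $e^b-1\le1.05\,b$. We obtain
$$D(W,W+\eta(W))\le(0.052+0.140)\,\mu|t_0|\le\mu|t_0|/5.$$
Applying the bijection $\zeta$ and then the triangle inequality gives
$$D(\chi(W),\chi(W)+t)=D(W,W+\eta(W)+t)\le\mu\Big(|t|+\tfrac15\,\mathrm{dist}(t,\mathbb Z)\Big). \tag{7}$$

Now let $v\in\mathcal K$ and write $\|v\|_\infty=1-s$, where $0\le s\le1$. Apart from a largest coordinate, the squares of the coordinates sum to at most $(1-s)-(1-s)^2=s(1-s)$. By (7), the largest coordinate contributes at most $\mu(1-\frac45s)$, and each other coordinate at most $\frac65\mu|v_j|$. Lemma 2.1 gives
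$$\frac{D(U,U+v)^2}{\mu^2}\le\Big(1-\frac45s\Big)^2+\frac{36}{25}s(1-s)=1-\frac4{25}s-\frac45s^2\le1.\qquad\square$$

**Proof of Theorem 3.2**

*Soft rounding satisfies Lemma 7.3.* Let $\mu\le5/3$. Then $\sigma\ge0.6$ and $q=e^{-2\pi^2\sigma^2}\le8.3\times10^{-4}$. The first series in (3) gives $\theta\ge0.998$ and $|\theta^{(j)}/\theta|\le(2\pi)^ju$ for $j=1,2,3$, where $u=2.01q$. Hence
$$|(\log\theta)''|\le(2\pi)^2(u+u^2)\le2.1(2\pi)^2q,$$
$$|(\log\theta)'''|\le(2\pi)^3(u+3u^2+2u^3)\le2.1(2\pi)^3q.$$
Both $\sigma^2q$ and $\sigma^3q$ decrease on $\sigma\ge0.6$. Evaluating at $\sigma=0.6$ gives
$$|\psi'-1|\le2.1(2\pi)^2\sigma^2q<0.025,\qquad|\psi''|/\mu\le2.1(2\pi)^3\sigma^3q<0.094.$$
So Lemma 7.3 applies to $\psi$. Since $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, we have $\mathbb B\subseteq\mathcal K$, and the noise is admissible. With Theorem 3.1(a), this proves $N_d=dV_2$.

*Sensitivity.* Let $\beta,\beta'$ minimize the objectives $L,L'$ of neighboring datasets, without intercept. Both objectives are $\lambda$-strongly convex, and $L-L'$ is $(2/n)$-Lipschitz in the $l_\infty$ norm. Therefore
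$$\lambda\|\beta-\beta'\|_2^2\le L(\beta')-L(\beta)+L'(\beta)-L'(\beta')\le\frac2n\|\beta-\beta'\|_\infty. \tag{8}$$
This says that $(\beta-\beta')/\Delta\in\mathcal K$, so DP-Round is $\mu$-GDP. Its mean squared error is $d\Delta^2V_2$. The lower bound on $R_2$ is Theorem 3.1(b).

*Arbitrary $\mu$.* The map $\chi(w)=w+\tau(\psi(w)-w)$ satisfies Lemma 7.3 for some $\tau\in(0,1]$ depending only on $\mu$, because $\psi(w)-w$ is smooth and periodic. By orthogonality,
$$\mathbb E\chi(W)^2=V_2+(1-\tau)^2(\sigma^2-V_2)<\sigma^2.\qquad\square$$

**Proof of Corollary 3.3**

Suppose that the last record is replaced. Put $u_i=y_i-x_i^{\mathrm T}\beta$, and let $\mathrm{Med}(\beta)$ be the median interval of $u_1,\dots,u_{n-1}$. The function $\beta_0\mapsto\sum_{i<n}|u_i-\beta_0|$ grows at rate at least one outside this interval. Hence
$$\min_{\beta_0}\sum_{i\le n}|u_i-\beta_0|=\min_{\beta_0}\sum_{i<n}|u_i-\beta_0|+\mathrm{dist}(u_n,\mathrm{Med}(\beta)).$$
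The $u_i$ and their order statistics are $1$-Lipschitz functions of $\beta$ in the $l_\infty$ norm, so the last term is $2$-Lipschitz. Thus (8) holds for the objectives minimized over $\beta_0$, with $4/n$ in place of $2/n$. DP-Round with scale $2\Delta$ gives the upper bound.

For $d=1$, put $K=\lfloor\min(n/2,\,n\lambda B/4)\rfloor$. Let $S_k$ contain $k$ records $(1,B)$, $K-k$ records $(1,-B)$, and $n-K$ records $(-1,0)$. Give these three types the multipliers $1$, $-1$ and $(K-2k)/(n-K)$. Then (6) holds at $\beta_0=\beta=2\Delta(k-K/2)$. Lemma 7.1 gives $R_2\ge4\Delta^2(V_2-C_\mu/K)$. □

### 7.3. Details of DP-Spike

In this subsection $\|\cdot\|$ is the Euclidean norm and $\omega=\omega_d$. The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$ and $\Gamma(\alpha_0)=1-\alpha_0$. It is the distribution function of $\Xi=\Phi(Z-\mu)$, where $Z\sim N(0,1)$. Define
$$I=\mathbb E[\Xi^{2/d};\,\Xi\le\alpha_0],\qquad M_d=\int_{\mathbb B}\|x\|^2dx=\frac{2^{d+1}d}{(d+2)!},$$
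and, for $M>0$,
$$H(M)=\min_{h>0}\big\{Mh+(\omega h)^{-2/d}I\big\}=\Big(1+\frac d2\Big)\Big(\frac M\omega\Big)^{\frac2{d+2}}\Big(\frac{2I}d\Big)^{\frac d{d+2}}.$$
The two terms in the minimum are the costs of the plateau and of the spike.

**Lemma 7.4.** *Fix $d\ge2$. As $\mu\to\infty$, we have $H(M_d)\sim c_d\rho_d$ and $\rho_d/\alpha_0\to\infty$. If $y\asymp\rho_d$, then $\mathbb E[\Xi^{2/d};\,\Xi\le y]\sim I$.*

*Proof.* Write $\mathbb E\,\Xi^{2/d}=\int\varphi(\mu-a)\Phi(-a)^{2/d}da$, and put $\nu=d/(d+2)$. Completing the square shows that $\varphi(\mu-a)e^{-a^2/d}$ equals $\sqrt\nu\,e^{-\mu^2/(d+2)}$ times the $N(\nu\mu,\nu)$ density.

The range $a\le0$ contributes at most $\Phi(-\mu)$. On $0\le a\le\nu\mu/2$, use $\Phi(-a)\le e^{-a^2/2}$. Both contributions are exponentially smaller than $e^{-\mu^2/(d+2)}$. On the remaining range, Mills' ratio $\Phi(-a)\sim\varphi(a)/a$ and dominated convergence give
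$$\mathbb E\,\Xi^{2/d}\sim\sqrt\nu\,(\sqrt{2\pi}\,\nu\mu)^{-2/d}\,e^{-\mu^2/(d+2)}.$$
They also show that $a-\nu\mu$ converges in law to $N(0,\nu)$ under the normalized integrand.

The event $\Xi\le\alpha_0$ is $a\ge\mu/2$. Since $\nu=\frac12$ for $d=2$ and $\nu>\frac12$ for $d\ge3$, we get $I\sim b_d\,\mathbb E\,\Xi^{2/d}$. Substituting this into $H(M_d)$ proves the first claim.

The second claim follows from $\alpha_0\asymp\mu^{-1}e^{-\mu^2/8}$. Indeed, $d/(d+2)^2<\frac18$ for $d\ge3$, and $\rho_2/\alpha_0\asymp\sqrt\mu$.

For the last claim with $d\ge3$, the truncated moment eventually lies between $I$ and $\mathbb E\,\Xi^{2/d}\sim I$. For $d=2$, the relation $y/\alpha_0\asymp\sqrt\mu$ shows that $\Xi\le y$ is the event $a\ge\mu/2-o(1)$. This event again carries asymptotically half of the integral. □

**Lemma 7.5.** *Fix $d\ge2$ and $\delta,M>0$. For all sufficiently large $\mu$, every random vector $U$ satisfying*
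$$\mathbb E(\|U\|^2-\delta^2)_+\ \ge\ M\,\frac{\Gamma^{-1}(\Pr(\|U\|\le r))}{\omega r^d}\qquad(0<r\le\delta) \tag{9}$$
*has $\mathbb E\|U\|^2\ge H(M)$.*

*Proof.* Let $h=\mathbb E(\|U\|^2-\delta^2)_+/M$. We may assume $h<\infty$, and (9) at $r=\delta$ excludes $h=0$. Put $\Lambda_h=(\Xi/(\omega h))^{1/d}$. Then (9) gives $\Pr(\|U\|\le r)\le\Pr(\Lambda_h\le r)$ for $r\le\delta$. Hence
$$\mathbb E\|U\|^2=Mh+\mathbb E\min(\|U\|,\delta)^2\ge Mh+\mathbb E\min(\Lambda_h,\delta)^2.$$

Let $h_0=\alpha_0/(\omega\delta^d)$. If $h\ge h_0$, then $\Xi\le\alpha_0$ implies $\Lambda_h\le\delta$. The right side is then at least $Mh+(\omega h)^{-2/d}I\ge H(M)$.

If $h<h_0$, the right side is at least
$$\mathbb E\min(\Lambda_{h_0},\delta)^2\ge\delta^2\alpha_0^{-2/d}I\asymp\rho_d\,(\rho_d/\alpha_0)^{2/d}.$$
By Lemma 7.4, this eventually exceeds $H(M)\asymp\rho_d$. □

**Lemma 7.6.** *In Algorithm 2, let $m=\int g_1$. If $h\omega r_0^d\ge\alpha_0$ and $4e^{1/\delta}\alpha_0\le m<1$, then $U$ is admissible and*
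$$\mathbb E\|U\|^2\le\int\|x\|^2g_1(x)\,dx+(\omega h)^{-2/d}\,\mathbb E[\Xi^{2/d};\,\Xi\le h\omega r_0^d]. \tag{10}$$

*Proof.* Note that $h\omega r_0^d\le m<1$. The $g_0$-mass of the centered ball of radius $r\le r_0$ is $\Gamma(h\omega r^d)$. So $\int g_0\ge1-\alpha_0$, and
$$0<c\le\frac{1-m}{1-\alpha_0}\le1-\frac m2.$$
This gives (10). Since $\Gamma$ is concave, $g_0$ is radially nonincreasing. Hence $\int_Eg_0\le\Gamma(h\,\mathrm{vol}(E))$ for every $E$ in its support.

Fix $v\in\mathbb B$ and a Borel set $A$. Put $\alpha=\Pr(U\in A)$ and $\alpha'=\Pr(U+v\notin A)$. We must show that
$$\Phi^{-1}(\alpha)+\Phi^{-1}(\alpha')\ge-\mu.$$
This is immediate if both $\alpha$ and $\alpha'$ exceed $\alpha_0$. Replacing $(v,A)$ by $(-v,A^c-v)$ exchanges $\alpha$ and $\alpha'$, so we may assume $\alpha\le\alpha_0$.

On the Euclidean ball of radius $r_0$ around $v$, we have $g_1=h$. The part of $A$ in this ball therefore has volume at most $\alpha/h$. Also $g_1(x-v)\le e^{1/\delta}g_1(x)$ for all $x$. It follows that
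$$\Pr(U+v\in A)\le(1-m/2)\,\Gamma(\alpha)+e^{1/\delta}\alpha.$$
Concavity gives $\Gamma(\alpha)\ge\alpha\,\Gamma(\alpha_0)/\alpha_0\ge\alpha/(2\alpha_0)$. Thus $(m/2)\Gamma(\alpha)\ge e^{1/\delta}\alpha$, and $\Pr(U+v\in A)\le\Gamma(\alpha)$, as required. □

**Proof of Theorem 3.4**

*Upper bound in (a).* Let $d\ge2$, fix $\delta$, and let $h\asymp\rho_d$ be the minimizer in the definition of $H(M_d)$. Then $h\to0$ and $h/\alpha_0\to\infty$, so Lemma 7.6 applies for large $\mu$.

By Lemma 7.4, the second term of (10) is asymptotic to $(\omega h)^{-2/d}I$. The first term is $h$ times a constant that tends to $M_d$ as $\delta\to0$. Letting $\mu\to\infty$ and then $\delta\to0$ gives $N_d\le(1+o(1))H(M_d)$.

For $d=1$, take $\delta=1$ and $h=C\alpha_0$, where $C$ is a large absolute constant. Lemma 7.6 again applies for large $\mu$. For $u\ge0$, we have $\Phi(-\mu/2-u)\le\alpha_0e^{-\mu u/2}$ and $\varphi(\mu/2-u)\le\varphi(\mu/2)e^{\mu u/2}$. Hence
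$$I\le2\alpha_0^2\,\varphi(\mu/2)/\mu=O(\alpha_0^3).$$
Since $\Pr(\Xi>\alpha_0)=\alpha_0$, the truncated moment in (10) is at most $I+4h^2\alpha_0$. Therefore $N_1=O(\alpha_0)=O(\rho_1)$.

*Lower bound in (a).* Let $d\ge2$ and put $w(v)=\big((\|v\|-\delta)_+^2-\delta^2\big)_+$. For every $u\in\mathbb R^d$ and $0<r\le\delta$, the triangle inequality gives
$$(\|u\|^2-\delta^2)_+\ge\frac1{\omega r^d}\int w(v)\,\mathbf 1\{\|u-v\|\le r\}\,dv. \tag{11}$$
For admissible $U$ and $v\in\mathbb B$, privacy gives
$$\Pr(\|U-v\|\le r)\ge\Gamma^{-1}(\Pr(\|U\|\le r)).$$
Taking expectations in (11) proves (9) with $M=\int_{\mathbb B}w$. This tends to $M_d$ as $\delta\to0$, so Lemma 7.5 gives $N_d\ge(1-o(1))H(M_d)$. Lemma 7.4 identifies the constant.

For $d=1$, test between $U$ and $U+1$ by thresholding at $\frac12$. One of the two error probabilities is at least $\alpha_0$, so $N_1\ge\alpha_0/4$.

*Part (b).* By (8) and its version in the proof of Corollary 3.3, the $l_1$ sensitivity of $\beta^*$ is at most $2\sqrt d\,\Delta$. Thus $R_2\le4d\Delta^2N_d$.

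For the lower bound, let $S_z$, for $z\in\mathbb B$, consist of the record $(z,B)$ and $n-1$ records $(0,0)$. Any two of these datasets are neighbors. Give multiplier $1$ to the first record, $-1$ to the second, and $0$ to the rest. Then (6) shows that $\beta^*(S_z)=z/(n\lambda)$. For $d=1$, the threshold test between $z=1$ and $z=-1$ gives $R_2\ge\Delta^2\alpha_0/4$.

For $d\ge2$, take $\delta=\frac14$. Write $Y_z=n\lambda\,\mathcal A(S_z)$ and $p_z(r)=\Pr(\|Y_z-z\|\le r)$. By (11) and privacy,
$$\mathbb E(\|Y_z-z\|^2-\delta^2)_+\ge\frac1{\omega r^d}\int_{\mathbb B}w(z'-z)\,\Gamma^{-1}(p_{z'}(r))\,dz'.$$
Let $M=\min_{z'\in\mathbb B}\int_{\mathbb B}w(z'-z)\,dz$. This is positive, because every $z'$ is at distance at least $1>2\delta$ from one of $\pm e_1$.

Average the last display over $z$ uniform on $\mathbb B$, and apply Jensen's inequality to the convex function $\Gamma^{-1}$. This shows that $U=Y_z-z$, with $z$ uniform, satisfies (9). Lemma 7.5 gives $R_2\ge H(M)/(n\lambda)^2\asymp\Delta^2\rho_d$. □

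**Proof of Proposition 3.5**

Independent Laplace noise of scale $1/\varepsilon$ is $\varepsilon$-differentially private for shifts in $\mathbb B$. Its trade-off curve lies above the polygon through $(0,1)$, $(a,a)$ and $(1,0)$, where $a=1/(1+e^\varepsilon)$. For $\varepsilon=\mu^2/8$, we have $a\ge e^{-\varepsilon}/2\ge\alpha_0$. The polygon then lies above the convex Gaussian trade-off curve, which passes through $(\alpha_0,\alpha_0)$. So the noise is admissible, with variance $128/\mu^4$ per coordinate.

For the lower bound, let $U'$ consist of any $m=\lceil\mu^2\rceil$ coordinates of an admissible $U$, and put $s^2=\mathbb E\|U'\|^2/m$. Let $X$ be independent of $U'$ and uniform on $[-1/m,1/m]^m$, so that $\|X\|_1\le1$.

By Lemma 2.1, the mutual information between $X$ and $X+U'$ is at most $\mu^2/2\le m/2$. By the maximum entropy property of the Gaussian, it is at least $m\log(2/m)-\frac m2\log(2\pi es^2)$. Therefore
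$$s^2\ge\frac{2}{\pi e^2m^2}\ge\frac1{47\mu^4}.$$
Averaging over the choice of coordinates completes the proof. □
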